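# Optimal convergence rates for a smooth and strongly convex Bregman kernel in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Fukuda and Yamashita analyzed a multi-objective Bregman proximal gradient method for objectives that are $L$-smooth and $\mu$-strongly convex relative to a kernel. Their linear rate assumes a $1$-strongly convex kernel with a $q$-Lipschitz gradient. Unless the nonsmooth terms are strongly convex, it also requires $q<\kappa/(\kappa-1)$, where $\kappa=L/\mu$. We determine the best dimension-free dependence on $q$ that a first-order method can achieve, even if it is randomized and knows the kernel completely.

For any number of objectives, $q\ge2$, $\kappa\ge1600$ and small relative accuracy $\varepsilon$, the optimal number of gradient evaluations is $\Theta(\min\{\kappa,\sqrt{q\kappa}\}\ln(1/(\kappa\varepsilon)))$. In the convex case it is $\Theta(\min\{1/\varepsilon,\sqrt{q/\varepsilon}\})$. For one smooth objective and fixed $q$, we also find the leading constants, with explicit separable kernels. The complexity is asymptotic to $\sqrt{2q/\varepsilon}$ in the convex case, and to $\frac12\sqrt{q\kappa}\ln(1/\varepsilon)$ when $\varepsilon\to0$ and then $\kappa\to\infty$. Euclidean methods that ignore the kernel attain both constants.

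**Keywords:** multi-objective optimization, Bregman distance, relative smoothness, acceleration, lower complexity bound.

## 1 Introduction

We study the oracle complexity of the multi-objective problem

$$\min_{x\in\mathbf R^n}\ F(x),\qquad F_i=f_i+g_i,\quad i=1,\dots,m,\tag{1}$$

where each $g_i$ is proper, closed and convex. Each $f_i$ is $L$-smooth and $\mu$-strongly convex relative to a kernel $\omega$, in the sense of [2, 3]. We write $\kappa=L/\mu$.

Chen, Fukuda and Yamashita [1] proposed a Bregman proximal gradient method for (1), with an $O(1/k)$ rate in the convex case. In the strongly convex case, they assume that $\omega$ is $1$-strongly convex and that $\nabla\omega$ is $q$-Lipschitz. For convex $g_i$ and a constant parameter $\bar L>L$, their Theorem 4.4 gives the contraction factor $\sqrt{q(1-\mu/\bar L)}$. This is less than one only if $q<\kappa/(\kappa-1)$. We ask how far these rates can be improved under the same hypotheses, for a given $q$.

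Two upper bounds follow from familiar arguments. The Bregman gradient method needs $O(\kappa\ln(1/\varepsilon))$ steps for every $q$; see [3], and [4] for vector problems. Nesterov's acceleration [5, 6] needs $O(\sqrt{q\kappa}\ln(1/\varepsilon))$ steps. The second bound looks wasteful, because it uses the largest curvature of $\omega$ for smoothness and the smallest for strong convexity. Accelerated Bregman methods [7–11] therefore replace $q$ by a geometric gain factor, which is often much smaller. The classical lower bound, of order $\sqrt\kappa\ln(1/\varepsilon)$ [5], leaves room for such an improvement.

The closest non-Euclidean lower bounds concern the case $\mu=0$. Dragomir, Taylor, d'Aspremont and Bolte [12] proved an $\Omega(1/k)$ bound for linear-span methods that access the kernel through oracles. Their kernel contains the objective, and its condition number is at least of order $k^4$. Aguirre and Ostrovskii [13] proved an $\Omega(1/k)$ bound for deterministic methods with the entropy kernel, which is tight up to a logarithm. Neither result determines the dependence on $q$ or the optimal linear rate.

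We show that neither of the two familiar upper bounds can be improved in the range where it is the smaller one.

- **The optimal order** (Theorems 4.1 and 4.2). For $q\ge2$ and $\kappa\ge1600$, each digit of accuracy costs $\Theta(\min\{\kappa,\sqrt{q\kappa}\})$ queries. In the convex case the optimal rate is $\Theta(\min\{1/k,q/k^2\})$. Thus acceleration already disappears when $q$ is of order $\kappa$, or of order $k$. The lower bound allows randomization, queries anywhere in $\mathbf R^n$, and unlimited computation with the kernel. Its kernel depends on $q,\kappa,k$, but not on the objective.
- **The leading constants** (Theorems 4.3 and 4.4). Fix $q$, one smooth objective and the kernel $\frac12\|x_+\|^2+\frac q2\|x_-\|^2$. The best method is then asymptotically no faster than the best Euclidean method for the Lipschitz constant $qL$. This holds as $\varepsilon\to0$ in the convex case, and for the linear rate as $\kappa\to\infty$. The convex statement also covers the regularized logistic kernel.

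All these statements concern the worst case over the dimension.

The paper is organized as follows. Section 2 defines the oracle model and collects the tools. Section 3 proves the upper bounds for any number of objectives. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, $e_i$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or spectral norm. The positive and negative parts of $x$ are $x_+$ and $x_-$. Vector inequalities are componentwise. For functions with locally Lipschitz gradients, Hessian inequalities are understood almost everywhere.

The Bregman distance is $B_\omega(x,y)=\omega(x)-\omega(y)-\nabla\omega(y)^\top(x-y)$. Given a starting point $x^0$ where $F$ is finite, set

$$\Phi(x)=\max_i\{F_i(x)-F_i(x^0)\}.$$

**Assumption 2.1.** *The constants satisfy $q\ge1$, $L>\mu\ge0$ and $R>0$, and the following hold.*

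- *The kernel $\omega:\mathbf R^n\to\mathbf R$ is $1$-strongly convex, and $\nabla\omega$ is $q$-Lipschitz.*
- *Each $f_i$ is differentiable, and $L\omega-f_i$ and $f_i-\mu\omega$ are convex.*
- *The function $\Phi$ has a minimizer $x^*$ with $B_\omega(x^*,x^0)\le R$.*

We put $\kappa=\infty$ when $\mu=0$. As in [1], accuracy is measured by the merit function

$$u_0(x)=\sup_y\min_i\{F_i(x)-F_i(y)\}.$$

Every $y$ has an index $i$ with $F_i(y)-F_i(x^0)\ge\Phi(x^*)$. Hence

$$u_0(x)\le\Phi(x)-\Phi(x^*).\tag{2}$$

**Definition 2.1** (Complexity). *A method knows all the data except the functions $f_i$, and it may randomize. A query at any $x\in\mathbf R^n$ returns all $f_i(x)$ and $\nabla f_i(x)$. We denote by $\mathcal N_m(\kappa,q,\varepsilon)$ the least $k$ for which some method, using at most $k$ queries, returns $\hat x$ with*

$$F(\hat x)\le F(x^0),\qquad u_0(\hat x)\le\varepsilon LR.$$

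*It must succeed with probability at least $1/2$ on every problem satisfying Assumption 2.1, in every dimension.*

For one objective $f$ with $g_1=0$, we have $u_0=f-\min f$. A lower bound for this case extends to every $m$ by repeating the objective.

**Lemma 2.1** [14]. *Let $c>0$, and let $\vartheta-c\,\omega$ be proper, closed and convex. Then $\vartheta$ has a unique minimizer $z$, and $\vartheta(x)\ge\vartheta(z)+cB_\omega(x,z)$ for all $x$.*

Let $h$ be the convolution of $\tau\mapsto\tau_+$ with a smooth even probability density that is supported in $[-1,1]$ and bounded by $1$. Put $h_\gamma(\tau)=\gamma h(\tau/\gamma)$. Then $h_\gamma(\tau)\ge\tau_+$, with equality for $|\tau|\ge\gamma$, and

$$0\le h_\gamma'\le1,\qquad h_\gamma'(0)=\tfrac12,\qquad0\le h_\gamma''\le1/\gamma.$$

The next lemma makes distant queries useless. It is a smooth version of the usual device of taking a maximum with a radial function; see, for example, [15].

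**Lemma 2.2.** *Let $\chi$ be convex and $\Lambda$-Lipschitz, with a Lipschitz gradient and $\chi(0)=0$. For $r>0$, define*

$$K(x)=2\Lambda h_r(\|x\|-2r)-2\Lambda r,\qquad\mathcal M\chi=K+h_{\Lambda r}(\chi-K).$$

*Then $\mathcal M\chi\ge\chi$, with equality for $\|x\|\le r$. For $\|x\|\ge7r$, we have $\mathcal M\chi=K\ge0$. Moreover,*

$$0\preceq\nabla^2\mathcal M\chi\preceq\nabla^2\chi+(11\Lambda/r)I.$$

*Proof.* We have $\chi-K\ge\Lambda r$ for $\|x\|\le r$. For $\|x\|\ge7r$, we have $K=2\Lambda\|x\|-6\Lambda r$, so $\chi-K\le-\Lambda r$. The properties of $h_{\Lambda r}$ now give the claims about values. The Hessian equals

$$h_{\Lambda r}'\nabla^2\chi+(1-h_{\Lambda r}')\nabla^2K+h_{\Lambda r}''(\nabla\chi-\nabla K)(\nabla\chi-\nabla K)^\top.$$

It remains to use $0\preceq\nabla^2K\preceq(2\Lambda/r)I$ and $\|\nabla\chi-\nabla K\|\le3\Lambda$. □

We treat randomized methods by the standard argument of [16, 17].

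**Lemma 2.3.** *Let $s$ be uniform on $[N]^T$, let $d\ge1$, and let the objectives $f^s$ share the same known data. For $j\le k$, let $f_j^s$ be a function determined by $s_1,\dots,s_{jd}$. Suppose that each $x$ and $j\le k$ admit a set $E_j(x)\subseteq[N]^T$ such that*

- *$f^s=f_j^s$ near $x$ whenever $s\notin E_j(x)$;*
- *$\Pr(s\in E_j(x)\mid s_1,\dots,s_{(j-1)d})\le\pi$.*

*Fix a method with $k$ queries and its random seed. With probability at least $1-k\pi$, its output equals a point $\tilde x$ determined by $s_1,\dots,s_{kd}$.*

*Proof.* Run the method, answering its $j$th query with $f_j^s$. That query, $\tilde x^j$, is determined by $s_1,\dots,s_{(j-1)d}$. Let $\tilde x$ be the output. With probability at least $1-k\pi$, we have $s\notin E_j(\tilde x^j)$ for all $j\le k$. On this event, induction shows that the run coincides with the run on $f^s$. □

By averaging, a failure probability over both $s$ and the seed is attained or exceeded for some fixed $s$.

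## 3 A multi-objective Bregman method with two stepsize rules

This section adapts the arguments of [3, 5, 6] to Assumption 2.1. We claim no novelty for the technique. At a point $y^k$, define

$$\psi_k(x)=\max_i\{f_i(y^k)+\nabla f_i(y^k)^\top(x-y^k)+g_i(x)-F_i(x^0)\}+\mu B_\omega(x,y^k).$$

Then $\psi_k-\mu\omega$ is convex, and

$$\psi_k(x)\le\Phi(x)\le\psi_k(x)+LB_\omega(x,y^k).\tag{3}$$

**Algorithm 3.1.**

*Step 1.* Set $z^0=x^0$, $A_0=0$ and $k=0$. Select rule (a) or rule (b) for the whole run.

*Step 2.* With $A_{k+1}=A_k+\lambda_k$, determine $\lambda_k>0$ and $y^k$ by

- (a) $L\lambda_k=1+\mu A_k$ and $y^k=z^k$; or
- (b) $qL\lambda_k^2=A_{k+1}(1+\mu A_k)$ and $y^k=(A_kx^k+\lambda_kz^k)/A_{k+1}$.

*Step 3.* Let $z^{k+1}$ minimize $\lambda_k\psi_k(z)+(1+\mu A_k)B_\omega(z,z^k)$.

*Step 4.* Set $x^{k+1}=(A_kx^k+\lambda_kz^{k+1})/A_{k+1}$, increase $k$, and return to Step 2.

**Proposition 3.1.** *With absolute constants,*

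$$\mathcal N_m(\kappa,q,\varepsilon)=O\Big(\min\{\kappa,\sqrt{q\kappa}\}\ln\frac1{\kappa\varepsilon}\Big)\quad\text{if }\kappa\varepsilon\le\tfrac12,$$

*and $\mathcal N_m(\infty,q,\varepsilon)=O(\min\{1/\varepsilon,\sqrt{q/\varepsilon}\})$ if $\varepsilon\le1$.*

*Proof.* Both rules give

$$A_{k+1}\Phi(x^{k+1})\le A_k\Phi(x^k)+\lambda_k\psi_k(z^{k+1})+(1+\mu A_k)B_\omega(z^{k+1},z^k).$$

For (a), use the convexity of $\Phi$ and then (3). For (b), use (3), the convexity of $\psi_k$, and

$$B_\omega(x^{k+1},y^k)\le\frac q2\|x^{k+1}-y^k\|^2\le\frac{q\lambda_k^2}{A_{k+1}^2}B_\omega(z^{k+1},z^k).$$

By Lemma 2.1, the quantity $A_k(\Phi(x^k)-\Phi(x^*))+(1+\mu A_k)B_\omega(x^*,z^k)$ is therefore nonincreasing. Return whichever of $x^k$ and $x^0$ has the smaller value of $\Phi$. This point satisfies $F(\hat x)\le F(x^0)$, and (2) gives $u_0(\hat x)\le R/A_k$.

Rule (a) gives $A_k\ge k/L$ and $A_{k+1}\ge(1+1/\kappa)A_k$. Rule (b) gives $\sqrt{A_{k+1}}-\sqrt{A_k}\ge1/(2\sqrt{qL})$ and $A_{k+1}\ge(1+1/\sqrt{q\kappa})A_k$. The convex bound follows. If $\mu>0$, the better rule reaches $A_k\ge1/\mu$ in $O(\min\{\kappa,\sqrt{q\kappa}\})$ steps. Geometric growth then supplies the remaining factor $1/(\kappa\varepsilon)$. □

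## 4 Complexity analysis

### 4.1 The optimal order

**Theorem 4.1.** *Let $q\ge2$, $1600\le\kappa<\infty$, $k\ge0$ and $P=\min\{\kappa,\sqrt{q\kappa}\}$. There exist a dimension polynomial in $k$ and $\kappa$, a $C^\infty$ kernel $\omega$, and a number $R$ with the following property. For every method with $k$ queries, some $C^\infty$ objective $f$ satisfies Assumption 2.1 with $m=1$, $g_1=0$ and $x^0=0$, and with probability at least $3/4$,*

$$f(\hat x)-f(x^*)\ge\frac{\mu R}{16}e^{-112k/P},\qquad\|\hat x-x^*\|^2\ge\frac18e^{-112k/P}\|x^0-x^*\|^2.$$

The objective will be a chain of links along a hidden path, as in the Euclidean construction of [5]. The difficulty is that the kernel must dominate every possible link without revealing the path. Summing all links would make $q$ and $R$ too large. We instead average over random signs, so that one function dominates all links leaving a node.

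*Proof.* Replacing $q$ by $\min\{q,\kappa\}$, we may assume that $q\le\kappa$. Then $P=\sqrt{q\kappa}\ge56$. Set

$$\gamma=\frac6P,\quad\alpha=\frac{1+2\gamma}{1-2\gamma},\quad G=\frac{q\gamma}{32},\quad D=\frac{(\kappa-2)G}2,\quad\rho=\frac D{1+\alpha(D+2G)}.$$

We have $\gamma\le1/6$, $\alpha\le1+6\gamma\le2$, $G\le3/16$ and $D\ge P/11$. Since $1/\rho=\alpha+(1+2\alpha G)/D$, it follows that

$$1+1/D\le1/\rho\le1+56/P\le2.\tag{4}$$

*The links.* Let $N$ be a large integer, and let $\xi$ be uniform on $\{-1,1\}^N$. For $y,y'\in\mathbf R^N$ and $c\in[N]$, define

$$S(y)=\alpha h_\gamma(\|y\|-2\gamma)-2\gamma,\qquad\ell_c^\pm(y,y')=\mathbf E\big[h_\gamma(S(y)+\xi^\top y')\mid\xi_c=\pm1\big].$$

These functions are smooth and convex. The sum

$$\ell=\ell_c^++\ell_c^-=2\,\mathbf E\,h_\gamma(S(y)+\xi^\top y')$$

does not depend on $c$.

We have $\|\nabla S\|\le2$ and $\nabla^2S\preceq(2/\gamma)I$. Also $\mathbf E\xi=0$, and $\mathbf E\xi\xi^\top=I$ with or without the conditioning. Hence $\ell_c^-$ is $3$-Lipschitz, and

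$$\nabla^2\ell_c^-\preceq\nabla^2\ell\preceq\gamma^{-1}\operatorname{diag}(12I,2I).\tag{5}$$

Furthermore,

$$\ell_c^\pm(y,y')=0\quad\text{if }\|y\|<\gamma\text{ and }\|y'\|<\gamma/\sqrt N.\tag{6}$$

Since $S(e_a)=1$ and $\nabla S(e_a)=\alpha e_a$, the argument of $h_\gamma$ at $(e_a,e_c)$ is $1+\xi_c$. Thus

$$\nabla\ell_c^+(e_a,e_c)=(\alpha e_a,e_c),\quad\nabla\ell_c^-(e_a,e_c)=\tfrac12(\alpha e_a,-e_c),\quad\ell(e_a,e_c)\le2+\gamma.\tag{7}$$

*The kernel.* Let $T=2k+1$ and $x=(X_1,\dots,X_T)$, where each $X_t$ is an array indexed by $[N]^3$. Introduce the rescaled arrays

$$Z_t=X_t/\sqrt{\rho^t}\quad(1\le t<T),\qquad Z_T=X_T/\sqrt{D\rho^{T-1}},$$

and the constant array $Z_0=e_{(1,1,1)}$. Note that $D\rho^{T-1}\ge\rho^T$.

Call $v\in[N]^2$ a node. Its incoming vector at level $t$ is $Z_t(\cdot,v)$, and its outgoing vector is $Z_{t+1}(v,\cdot)$. Different nodes at one level use disjoint coordinates. Define

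$$\omega(x)=\frac12\|x\|^2+G\sum_{t=0}^{T-1}\rho^t\sum_{v\in[N]^2}\ell\big(Z_t(\cdot,v),Z_{t+1}(v,\cdot)\big).$$

By (4) and (5), we get $I\preceq\nabla^2\omega\preceq(1+16G/\gamma)I=(1+q/2)I\preceq qI$.

*The objectives.* For $s\in[N]^T$, put $s_{-1}=s_0=1$ and $v_t=(s_{t-1},s_t)$. Let

$$\chi_t^s(Z_t,Z_{t+1})=\ell^-_{s_{t+1}}\big(Z_t(\cdot,v_t),Z_{t+1}(v_t,\cdot)\big).$$

Apply Lemma 2.2 to this function of two full arrays, with $\Lambda=3$ and $r=99$. Set

$$f^s=\mu\omega+(L-\mu)H^s,\qquad H^s=G\sum_{t=0}^{T-1}\rho^t\,\mathcal M\chi_t^s.$$

The operator $\mathcal M$ adds at most $I/3$ to the Hessian of each link in the rescaled variables. In the variable $x$, these terms contribute at most $\frac G3(1+1/\rho)I\preceq I$ in total. Together with (5), this gives $0\preceq\nabla^2H^s\preceq\nabla^2\omega$. So $f^s$ has the relative constants $\mu$ and $L$.

*The minimizer.* Define $x^*$ by $Z_t=e_{(s_{t-2},s_{t-1},s_t)}$ for all $t$. Near $x^*$, we have $\mathcal M\chi_t^s=\chi_t^s$, and by (6) only the nodes $v_t$ contribute. By (7), the gradient of $f^s$ at $x^*$ vanishes outside the support of $x^*$. For $1\le t<T$, the derivative with respect to the nonzero entry of $Z_t$ is

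$$\mu\rho^t+\frac{\alpha G}2(L+2\mu)\rho^t-\frac G2(L-2\mu)\rho^{t-1}=\mu\rho^{t-1}\big[\rho(1+\alpha(D+2G))-D\big]=0.$$

For $t=T$, it is $\mu D\rho^{T-1}-\mu D\rho^{T-1}=0$. Hence $x^*$ minimizes $f^s$.

By (4), $\sum_{t\ge1}\rho^t\le D$, so $\|x^*\|^2\le2D$. The kernel is even and nonnegative. Therefore

$$B_\omega(x^*,0)\le\omega(x^*)\le D+G(2+\gamma)(D+1)\le2D.$$

We take $R=2D$.

*The information in a query.* Call a node $v$ open at level $t$ if $\|(Z_t,Z_{t+1})\|\le693$ and its incoming or outgoing vector has norm at least $\gamma/\sqrt N$. At each level, at most $693^2N/\gamma^2$ of the $N^2$ nodes are open. If $v_t$ is not open at $x$, then (6) and Lemma 2.2 show that $\mathcal M\chi_t^s=\mathcal M0$ near $x$.

Obtain $f_j^s$ from $f^s$ by replacing $\chi_t^s$ with $0$ for all $t\ge2j$. This function is determined by $s_1,\dots,s_{2j}$. Let $E_j(x)$ be the event that $v_t$ is open at $x$ for some $2j\le t<T$. Each such $v_t$ is uniform and independent of $s_1,\dots,s_{2j-2}$. Thus Lemma 2.3 applies with $d=2$ and $\pi=693^2T/(\gamma^2N)$.

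The resulting point $\tilde x$ does not depend on $s_T$. Its last rescaled array is within distance $1/2$ of that of $x^*$ for at most one value of $s_T$. Choose $N=O((k+1)^2\kappa^2)$ so that $k\pi+1/N\le1/4$. Then, with probability at least $3/4$,

$$\|\hat x-x^*\|^2\ge\tfrac14D\rho^{2k}\ge\tfrac14De^{-112k/P}.$$

Both claims follow, because $f^s$ is $\mu$-strongly convex and $\|x^*\|^2\le2D=R$. The dimension is $TN^3$. □

**Theorem 4.2.** *Let $m\ge1$ and $q\ge2$. With absolute constants,*

$$\mathcal N_m(\kappa,q,\varepsilon)=\Theta\Big(\min\{\kappa,\sqrt{q\kappa}\}\ln\frac1{\kappa\varepsilon}\Big)\quad\text{if }\kappa\ge1600\text{ and }\kappa\varepsilon\le\tfrac1{32},$$

$$\mathcal N_m(\infty,q,\varepsilon)=\Theta\big(\min\{1/\varepsilon,\sqrt{q/\varepsilon}\}\big)\quad\text{if }\varepsilon\le10^{-5}.$$

*Proof.* Proposition 3.1 gives the upper bounds. Theorem 4.1 gives $\mathcal N_m\ge\frac P{112}\ln\frac1{16\kappa\varepsilon}$, which proves the first claim. Its instances also belong to the convex class. Taking $\kappa=1/(32\varepsilon)$ therefore proves the second claim. □

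In particular, suppose that a method guarantees $u_0\le CLR(1-1/\sqrt{\Gamma\kappa})^k$ after $k$ queries, where $C$ and the gain $\Gamma$ depend only on $q$ and $\kappa$. In the range of Theorem 4.1, we must have $\Gamma=\Omega(\min\{q,\kappa\})$.

### 4.2 Leading constants for separable kernels

Fix a $1$-strongly convex function $\phi:\mathbf R\to\mathbf R$ with a $q$-Lipschitz derivative. Suppose that $\phi$ is $C^2$ near a point $\tau_0$ and that $\phi''(\tau_0)=q$. Let $\mathcal N^\phi(\kappa,\varepsilon)$ be the complexity in Definition 2.1, restricted to

$$m=1,\qquad g_1=0,\qquad\omega(x)=\sum_j\phi(x_j).$$

The dimension, $x^0$ and $R$ remain arbitrary.

We use a smoothed maximum, following [18]. Its coefficients are modeled on the exact Euclidean lower bounds of Drori [19] and of Drori and Taylor [20]. As in the entropy construction of [13], the amount of smoothing depends on the position. Here we tune it so that undiscovered coordinates use almost the full curvature $q$.

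Put $\varphi(z)=B_\phi(\tau_0+z,\tau_0)$. Fix $\eta\in(0,1/8]$ and set $\bar q=(q-4\eta)/(1+\eta)$. We need three auxiliary functions.

- Since $\varphi''$ is continuous at $0$, there is a smooth $b:\mathbf R\to(0,2]$, constant outside a bounded interval, with $1/b\le\varphi''-3\eta$ and $1/b(0)=q-4\eta$.
- Define $\bar b$ by $\bar b''=|b''|$ and $\bar b(0)=\bar b'(0)=0$. It is nonnegative, convex and Lipschitz.
- With $J=9q/\eta$, define $\theta$ on $[0,1]$ by $\theta(0)=0$ and $\theta'(p)=p+\min\{Jp,\eta\}$. Then $0\le\theta(p)\le p$ and $b(0)\theta'(1)=1/\bar q$.

Take $\sigma\ge0$ and positive numbers $a_t,G_t,C_t$ for $t\in[T]$. For $y\in\mathbf R^T$, write $z_t=y_t/a_t$ and set

$$c_t(y)=a_t^2\big[C_t-G_tz_t+G_t^2\bar b(z_t)\big]+\sigma\sum_{l\ge t}a_ly_l,\qquad\beta_t(y)=a_t^2G_t^2b(z_t),$$

$$\mathcal L(p,y)=\sum_{t=1}^T\big[p_tc_t(y)-\beta_t(y)\theta(p_t)\big],\qquad M(y)=\max_{p\ge0,\ \sum_tp_t\le1}\mathcal L(p,y).$$

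Note that $M\ge0$, and that $M(y)=0$ if all $c_t(y)\le0$. Let $\Sigma$ be the upper triangular matrix with entries $\Sigma_{tl}=\sigma a_l/(a_tG_t)$ for $l\ge t$.

**Lemma 4.1.** *There is $\zeta>0$, depending only on $\varphi$ and $\eta$, with the following property. Suppose that all $G_t\le\zeta$, that $\|\Sigma\|\le1$, and that every row of $\Sigma$ has norm at most $\zeta$. Then $M$ and $\nabla M$ are Lipschitz, and*

$$0\preceq\nabla^2M(y)\preceq\operatorname{diag}\big(\varphi''(z_t)-\eta\big).$$

*Proof.* Each $\mathcal L(p,\cdot)$ is convex, because $p_t\bar b''\ge\theta(p_t)b''$. So $M$ is convex. The function $\mathcal L$ is uniformly strongly concave in $p$, and $\nabla_p\mathcal L$ is Lipschitz in $y$. Hence the maximizer $p(y)$ is unique and Lipschitz. By Danskin's theorem, $\nabla M(y)=\nabla_y\mathcal L(p(y),y)$, which is bounded and Lipschitz.

Let $p(\cdot)$ be differentiable at $y$, and let $\dot p$ be its derivative in a direction $d$. Then

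$$d^\top\nabla^2M\,d=d^\top\nabla_y^2\mathcal L\,d+\sum_t\dot p_t\nu_t,\qquad\nu_t=(\nabla c_t-\theta'(p_t)\nabla\beta_t)^\top d.$$

With constants that depend only on $\varphi$ and $\eta$, the first term is $O(\zeta^2)\|d\|^2$, and

$$\frac{\nu_t}{a_tG_t}=(-1+O(\zeta))d_t+(\Sigma d)_t.\tag{8}$$

Put $J_t=J$ if $p_t<\eta/J$, and $J_t=1$ otherwise. Add the variational inequalities for the maximizers at $y$ and $y+\tau d$, divide by $\tau^2$, and let $\tau\to0$. This gives $\sum_tJ_t\beta_t\dot p_t^2\le\sum_t\dot p_t\nu_t$. The Cauchy–Schwarz inequality then yields

$$\sum_t\dot p_t\nu_t\le\sum_t\frac{\nu_t^2}{J_t\beta_t}.$$

For small $\zeta$, the vector in (8) has norm at most $3\|d\|$. Hence the indices with $p_t<\eta/J$ contribute at most $(9q/J)\|d\|^2=\eta\|d\|^2$. There are at most $J/\eta$ other indices, and each contributes at most $d_t^2/b(z_t)+O(\zeta)\|d\|^2$. Thus, for small $\zeta$,

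$$d^\top\nabla^2M\,d\le\sum_t\frac{d_t^2}{b(z_t)}+2\eta\|d\|^2.$$

The inequality $1/b\le\varphi''-3\eta$ finishes the proof. □

Define $W(y)=M(y)-M(0)-\sigma\sum_la_ly_l$.

**Lemma 4.2.** *Suppose that*

$$a_t^2(C_t-G_t^2/\bar q)>a_{t+1}^2C_{t+1}\qquad(t\in[T]),\tag{9}$$

*where the right side is $0$ for $t=T$. Then there are Lipschitz convex functions $W_j(y_1,\dots,y_j)$ such that, for all small $\gamma>0$, we have $W=W_j$ on the set where $|y_l|<\gamma$ for all $l\ge j$.*

*Proof.* Introduce the slack $p_{T+1}=1-\sum_{t\le T}p_t$, with $c_{T+1}=\beta_{T+1}=0$. The functions $c_t$ and $\beta_t$ with $t\ge j$ involve only $y_j,\dots,y_T$. When these variables vanish, (9) gives $c_j-\beta_j\theta'(1)>c_t$ for every $t>j$. By continuity, the same holds when they are smaller than $\gamma$ in absolute value.

Moving mass from $p_t$ to $p_j$ then increases $\mathcal L$. So the maximizer satisfies $p_1+\dots+p_j=1$. Define $W_j$ by restricting the maximum to this face. Since $c_t(y)-\sigma\sum_la_ly_l$ involves only $y_1,\dots,y_t$, the function $W_j$ has the required form. □

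We now hide the coordinates. Assume the hypotheses of Lemmas 4.1 and 4.2, and let $T=k+1$. Work in $\mathbf R^{T\times N}$, with $x^0_{tj}=a_t\tau_0$. Assume that either all $a_t=1$ or $\phi$ is positively homogeneous of degree two. In both cases,

$$B_\omega(x,x^0)=\sum_{t,j}a_t^2\,\varphi\big((x-x^0)_{tj}/a_t\big).$$

For $s\in[N]^T$, put $\chi^s(w)=W(w_{1s_1},\dots,w_{Ts_T})$ and

$$f^s(x)=\mu B_\omega(x,x^0)+(\mathcal M\chi^s)(x-x^0).\tag{10}$$

Here $\Lambda$ is a common Lipschitz constant of $W$ and the $W_j$. We take $r\ge11\Lambda/\eta$, and also $r>\|x^*-x^0\|$ for the points $x^*$ exhibited below. Lemmas 2.2 and 4.1 show that $f^s$ has the relative constants $\mu$ and $L=1+\mu$.

Let $E_j(x)$ be the event that $\|x-x^0\|\le7r$ and $|(x-x^0)_{ls_l}|\ge\gamma$ for some $l\ge j$. Given $s_1,\dots,s_{j-1}$, its probability is at most $\pi=49r^2/(\gamma^2N)$. Define $f_j^s$ by using $W_j$ in (10). By Lemmas 2.2 and 4.2, Lemma 2.3 applies with $d=1$. We choose $N$ so that $(k+1)\pi+1/N\le1/4$.

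#### 4.2.1 The convex case

**Theorem 4.3.** *Let $\phi$ be as above, and suppose that $\phi(\tau)/\tau^2\to1/2$ as $\tau\to+\infty$. Then*

$$\mathcal N^\phi(\infty,\varepsilon)=(1+o(1))\sqrt{2q/\varepsilon}\qquad(\varepsilon\to0).$$

Examples are $\frac12\tau^2+4(q-1)\ln(1+e^\tau)$, $\ \frac12\tau^2+(q-1)\sqrt{1+\tau^2}$, and $\frac12\tau_+^2+\frac q2\tau_-^2$.

*Proof.* Every admissible $f$ is convex with a $qL$-Lipschitz gradient. After $k$ queries, the optimized gradient method [21] has error at most $qL\|x^0-x^*\|^2/(k+1)^2\le2qLR/(k+1)^2$. One more query compares its output with $x^0$. This proves the upper bound.

For the lower bound, fix $Y>0$ and take

$$\mu=\sigma=0,\qquad a_t=1,\qquad G_t=\frac{(1-\eta)\bar qY}{t+t_0},\qquad C_t=G_tY.$$

Choose $t_0\ge1/\eta$, independently of $k$, so large that

$$G_1\le\zeta,\qquad2G_1\le\eta Y,\qquad G_1\bar b((1+\eta)Y)\le\eta Y.$$

Lemma 4.1 applies because $\Sigma=0$. Condition (9) holds because $(t+t_0)/(t+t_0+1)>1-\eta$.

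Let $x^*-x^0$ have the entry $(1+\eta)Y$ at each position $(t,s_t)$, and zeros elsewhere. All $c_t$ are nonpositive at the corresponding $y$. So $x^*$ is a local, and hence global, minimizer of $f^s$, with value $-M(0)$. We take $R=T\varphi((1+\eta)Y)$.

Take $\gamma\le\eta Y$. Whenever $|(x-x^0)_{Ts_T}|<\gamma$, the inequality $\mathcal M\chi^s\ge\chi^s$ and the choice $p=e_T$ give

$$f^s(x)-f^s(x^*)\ge G_T(Y-\gamma)-2G_T^2\ge(1-2\eta)G_TY.\tag{11}$$

This also holds when $\|x-x^0\|>7r$, since then $f^s(x)\ge0=f^s(x^0)$. With probability at least $3/4$, the output equals $\tilde x$ and $s\notin E_T(\tilde x)$, so the output satisfies (11). Since $L=1$, a successful method must have

$$\varepsilon\ge\frac{(1-2\eta)(1-\eta)\bar qY^2}{\varphi((1+\eta)Y)\,(k+1+t_0)^2}.$$

Let $\varepsilon\to0$, then $Y\to\infty$, and finally $\eta\to0$. Since $\varphi(Y)/Y^2\to1/2$, we obtain $\liminf\varepsilon\,\mathcal N^\phi(\infty,\varepsilon)^2\ge2q$. □

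#### 4.2.2 The strongly convex case

**Theorem 4.4.** *Fix $q\ge1$ and let $\phi(\tau)=\frac12\tau_+^2+\frac q2\tau_-^2$. As $\kappa\to\infty$,*

$$(1-o(1))\frac{\sqrt{q\kappa}}2\le\liminf_{\varepsilon\to0}\frac{\mathcal N^\phi(\kappa,\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\mathcal N^\phi(\kappa,\varepsilon)}{\ln(1/\varepsilon)}\le\frac{\sqrt{q\kappa}}2.$$

*Proof.* Every admissible $f$ is $\mu$-strongly convex with a $qL$-Lipschitz gradient. After $k$ queries, the triple momentum method [22] has error at most $CL\|x^0-x^*\|^2(1-1/\sqrt{q\kappa})^{2k}$, where $C$ depends only on $q$ and $\kappa$. This proves the last inequality.

For the first inequality, take $\tau_0=-\eta$, so that $\varphi'(1)=1+(q-1)\eta$. Set

$$\mu=\frac1{\kappa-1},\qquad\sigma=\mu\varphi'(1),\qquad G=\sqrt{\sigma\bar q},\qquad\rho=1-2(1+\eta)\sqrt{\sigma/\bar q},$$

and let $a_t=\rho^{t/2}$, $G_t=G$ and $C_t=G/2$. Then $L/\mu=\kappa$. Condition (9) follows from

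$$(1-\rho)G/2=(1+\eta)\sigma>G^2/\bar q.$$

We also have $\sigma/(1-\rho)=G/(2+2\eta)$. The row and column sums of $\Sigma$ are therefore at most $\sigma/(G(1-\sqrt\rho))\le1$, so $\|\Sigma\|\le1$. Its squared row norms are at most $\sigma^2/(G^2(1-\rho))\le\sigma/G$. Both $G$ and $\sigma/G$ tend to zero as $\kappa\to\infty$. Hence Lemma 4.1 applies for all large $\kappa$, uniformly in $k$.

Let $x^*-x^0$ have the entry $a_t$ at each position $(t,s_t)$, and zeros elsewhere. At the corresponding $y$, for large $\kappa$,

$$c_t(y)\le a_t^2\Big[-\frac G2+G^2\bar b(1)+\frac G{2+2\eta}\Big]\le0.$$

Thus $y$ minimizes $M$, and $\nabla M(y)=0$. The derivative of $f^s$ at position $(t,s_t)$ is $\mu a_t\varphi'(1)-\sigma a_t=0$, and the other derivatives also vanish. So $x^*$ is the minimizer, and we may take $R=\varphi(1)/(1-\rho)$.

Changing $s_T$ moves $x^*$ by $\sqrt2a_T$, while $\tilde x$ does not depend on $s_T$. With probability at least $3/4$, we therefore have $\|\hat x-x^*\|\ge a_T/2$, and hence

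$$f^s(\hat x)-f^s(x^*)\ge\mu\rho^{k+1}/8.$$

Since $R$ does not depend on $k$, the lower limit in the theorem is at least $1/\ln(1/\rho)$. As $\kappa\to\infty$, this number is asymptotic to

$$\frac1{2(1+\eta)}\sqrt{\frac{\bar q\kappa}{1+(q-1)\eta}}.$$

Letting $\eta\to0$ completes the proof. □

## 5 Conclusion

We determined how far the convex and strongly convex rates of [1] can be improved when the kernel is $1$-strongly convex with a $q$-Lipschitz gradient. In the ranges of Theorem 4.2, the better of the plain and accelerated methods is optimal up to an absolute constant, for every number of objectives. For one smooth objective and fixed $q$, explicit separable kernels show that knowing the kernel does not improve even the asymptotic worst-case constant.

We have not determined the leading constant when $q$ and $\kappa$ are comparable, or the smallest dimension in which these bounds hold.
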